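# The Topological Complexity of Graph Coarsening in the Gromov–Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarsening method that preserves graph distances should send nearby graphs to nearby coarsened graphs. We ask how many classes, or *branches*, the input graphs must be divided into so that an accurate method has this property within each class. Graphs carry bounded positive semi-definite similarity matrices and are compared in the Gromov–Wasserstein (GW) distance. For similarity matrices of rank at most $d$ and every sufficiently small error, the answer is exactly $\lfloor d/2\rfloor+1$. For arbitrary rank and error $\varepsilon$, it is $\varepsilon^{-2}$ up to a logarithmic factor. The lower bounds hold for every budget of supernodes, and they persist when a finite dataset is coarsened jointly. The obstruction comes from graphs that are close to having a continuous group of symmetries.

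## 1. Introduction

Graph coarsening replaces a large graph by one with a few supernodes. When a whole collection of graphs is coarsened, as in graph classification, the distances between its members matter. Chen et al. (2023) formalized this goal in the GW space. They bounded the change of the squared distance between two graphs by spectral quantities, and they minimized the bound with weighted kernel $K$-means.

Their bound is additive. As they observe (Remark 4.5), it need not vanish for two identical inputs, since the two coarsenings may differ. A deterministic method settles the case of identical inputs, but nearly identical inputs remain a problem. Can a method be designed so that the distance between the coarsened graphs tends to zero with the distance between the originals? If not, into how many classes must the graphs be divided for this to hold within each class?

For measures on a Euclidean ball under the Wasserstein distance, one class suffices in every dimension, because mass can be spread linearly onto a fixed grid. A graph has no coordinate system in which to place the grid. One can map each graph to the nearest of finitely many templates, but the number of templates diverges as the error tends to zero.

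Our contributions are the following.

- For similarity matrices of rank at most $d$, we show that $\lfloor d/2\rfloor+1$ classes suffice at every accuracy, and that this many are necessary once the error is small (Theorem 4.1).
- Without a rank restriction, we show that error $\varepsilon$ takes between $c\,\varepsilon^{-2}/\log(2/\varepsilon)$ and $\varepsilon^{-2}/2+1$ classes (Theorem 4.3). The lower bound stores many independent obstructions in one graph by means of an error-correcting code.
- We deduce that with fewer classes, every accurate coarsening of a suitable finite dataset stretches some distance within a class by an arbitrarily large factor (Corollary 4.5).

## 2. Related Work

Coarsening with spectral guarantees was developed by Loukas (2019) and Jin et al. (2020), and Chen et al. (2023) connected it to the GW distance. Approximation by small spaces in this geometry is also studied as sketching (Mémoli et al., 2018) and quantization (Chowdhury et al., 2021). Beier and Eckstein (2026) prove that optimal GW quantizers exist and obtain the sharp rate $n^{-1/d}$ for Euclidean inputs. These results control the approximation error. We study how the approximation depends on the input.

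Stable reduction has been examined in other geometries. Akofor and Kovalev (2020) and Kovalev (2026) study Lipschitz retractions between spaces of finite subsets of a fixed metric space. Ishiki (2026) uses local finite-dimensional approximations to determine the topology of the Gromov–Hausdorff space.

The closest work is that of Dym et al. (2024). They show that point clouds cannot be continuously canonicalized under rotations or permutations, and they introduce weighted frames as a remedy. Our upper bound borrows weighted frames. Their impossibility results do not give our lower bounds, because our outputs are defined only up to isomorphism and no canonical representative is requested.

Counting the continuous branches of an algorithm goes back to Smale (1987), who built on the genus and cup-product bound of Schwarz (1966); see also Farber (2003). Two further ideas have classical sources. Finite configurations on a circle carry a rational characteristic class, as in Kontsevich (1992), and our stratification by maximal tori parallels that of Quillen (1971). We know of no published determination of the number of branches needed for coarsening.

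## 3. Notations and Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 3.1 Graphs and the GW distance

A *network* is a standard probability space $(\Omega,\mu)$ with a bounded symmetric kernel $S$. A *graph* is a network with finitely many nodes, so that $S$ is its similarity matrix. Let $U$ be the integral operator of $S$ on $L^2(\mu)$. For a graph with diagonal mass matrix $W$, it is represented by $W^{1/2}SW^{1/2}$. The GW distance (Chowdhury and Mémoli, 2019) is

$$\mathrm{GW}_2(G,G')=\min_\pi\|S-S'\|_{L^2(\pi\otimes\pi)}=\min_\pi\|U-U'\|_F .$$

Here $\pi$ ranges over couplings of the node measures, both kernels are pulled back to $\pi$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Networks at distance zero are identified.

Let $\mathcal N_n$ be the space of graphs with at most $n$ nodes, with arbitrary masses and similarities. For $1\le d\le\infty$, let $\mathcal G_d$ be the space of graphs, of any size, whose similarity matrix is positive semi-definite (PSD), has diagonal entries at most $1$, and has rank at most $d$.

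For finite $d$, let $\mathcal P_d$ be the space of probability measures on the closed unit ball of $\mathbb R^d$, with the Wasserstein distance $W_2$. A measure $\mu\in\mathcal P_d$ defines a network $G(\mu)$ with kernel $\langle x,x'\rangle$, and

$$\mathrm{GW}_2(G(\mu),G(\nu))\le 2W_2(\mu,\nu).\tag{1}$$

A coupling of zero cost preserves inner products on its support. Hence $G(\mu)=G(\nu)$ exactly when $\nu=g\mu$ for some $g\in O(d)$. The closure of $\mathcal G_d$ is therefore the compact space $\mathcal M_d=G(\mathcal P_d)\cong\mathcal P_d/O(d)$.

### 3.2 Coarsening rules and their branches

**Definition 3.1.** A *coarsening rule with error $\varepsilon$* is a map $F:\mathcal G_d\to\mathcal N_n$, for some finite $n$, such that $\mathrm{GW}_2(G,F(G))\le\varepsilon$ for all $G$. It has *$q$ branches* if $\mathcal G_d$ is a union of $q$ sets on each of which $F$ is uniformly continuous. We write $q_d(\varepsilon)$ for the least number of branches of a rule with error $\varepsilon$, minimized also over $n$.

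The branches are arbitrary sets and need not be connected. Uniform continuity makes the guarantee independent of the sizes of the input graphs. The output need not come from a node partition, so our lower bounds cover hard partitions, soft assignments and learned edge weights alike.

## 4. Counting the Branches of a Coarsening Rule

We state the results here and prove the theorems in Appendices B–D.

### 4.1 Graphs of fixed rank

**Theorem 4.1 (Fixed rank).** Let $d$ be finite. Then $q_d(\varepsilon)\le\lfloor d/2\rfloor+1$ for every $\varepsilon>0$, and

$$q_d(\varepsilon)=\lfloor d/2\rfloor+1\qquad\text{whenever }0<\varepsilon\le10^{-5}d^{-2}.$$

**Remark 4.2.** (i) Rank one is the only case in which a single branch reaches every accuracy. At rank two, a rule with one branch has error above an absolute constant, however many supernodes it uses. (ii) The rule in the upper bound outputs graphs in $\mathcal G_d$. We do not claim that they arise from node partitions, and the proof gives no explicit bound on $n$. (iii) The constant $10^{-5}$ is not optimized.

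### 4.2 Graphs of arbitrary rank

**Theorem 4.3 (Arbitrary rank).** Let $1\le d\le\infty$ and $0<\varepsilon\le1$, and put $\kappa=\min\{d,\varepsilon^{-2}\}$. Then

$$\frac{c\,\kappa}{\log(2\kappa)}\le q_d(\varepsilon)\le\lfloor\kappa/2\rfloor+1 .$$

**Remark 4.4.** (i) With $q$ branches and any finite number of supernodes, the infimum of the attainable errors on $\mathcal G_\infty$ thus lies between $c/\sqrt{q\log(2q)}$ and $1/\sqrt{2q}$. (ii) The hard instances are general PSD similarities, as allowed in the theorems of Chen et al. (2023); they are not Laplacians. Replacing $S$ entrywise by $(1+S)/2$ makes them nonnegative, at the cost of one in the rank and a factor of two in the error.

### 4.3 Distances within a dataset

**Corollary 4.5.** Let $q<q_d(\varepsilon)$. For every $n$ and $L$ there is a finite dataset $\mathcal D\subset\mathcal G_d$ with the following property. Assign to each $G\in\mathcal D$ any $G^{(c)}\in\mathcal N_n$ within distance $\varepsilon$ of $G$, and divide $\mathcal D$ into any $q$ classes. Then some $G_1,G_2$ in the same class satisfy

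$$\mathrm{GW}_2(G_1^{(c)},G_2^{(c)})>L\cdot\mathrm{GW}_2(G_1,G_2).$$

*Proof.* Clipping similarities to $[-1,1]$ fixes the inputs and increases no GW distance. We may therefore take the outputs in the set $\mathcal N_n'\subset\mathcal N_n$ of graphs with entries in $[-1,1]$. This set is compact, being a continuous image of a simplex times a cube.

Suppose the statement fails for some $n$ and $L$. The accuracy conditions and the within-class Lipschitz conditions define closed subsets of the compact space $(\mathcal N_n'\times\{1,\dots,q\})^{\mathcal G_d}$, and any finitely many of them intersect. So they all intersect. This gives a rule with error $\varepsilon$ that is $L$-Lipschitz on each of $q$ branches, a contradiction. ∎

### 4.4 Connection with symmetry

The number $\lfloor d/2\rfloor$ is the dimension of a maximal torus of $O(d)$. If $\mu$ has only finitely many symmetries, then finitely many grids can be attached to $\mu$ and moved along with it. The same is possible when the torus of symmetries stays constant, and so one branch serves each torus dimension.

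The difficulty lies in passing between dimensions. The uniform measure on a circle has a family of small perturbations that is parametrized, modulo rotation, by a cone over $\mathbb{CP}^2$. Nearby graphs with $n$ nodes carry a cohomology class of degree four. Accuracy forces this class to be nonzero on the base of the cone, whereas a rule continuous on the whole cone would force it to vanish. Each further independent circle costs one more branch.

## 5. Conclusions

Accuracy and stability of graph coarsening conflict in the GW space, and additional supernodes do not resolve the conflict. Branching does. We determined the required number of branches exactly at fixed rank and small error, and up to a logarithm in general. We do not know whether that logarithm is necessary, or how many supernodes a rule with the fewest branches requires.

## A. Useful Facts

**A.1 Spectral perturbation.** Let $A,B$ be self-adjoint Hilbert–Schmidt operators. If $f$ is Lipschitz and $f(0)=0$, then $\|f(A)-f(B)\|_F\le\mathrm{Lip}(f)\|A-B\|_F$, as one sees by expanding in the two eigenbases. Since $U\mapsto f(U)$ commutes with pulling back to a coupling, it is $\mathrm{Lip}(f)$-Lipschitz for $\mathrm{GW}_2$. By Weyl's inequality, the ordered eigenvalues, padded with zeros, are $1$-Lipschitz for $\mathrm{GW}_2$.

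**A.2 Compact Lie groups.** Let a compact Lie group $\Gamma$ act on a metrizable space. Every point $x$, with stabilizer $\Gamma_x$, has an invariant open neighborhood that admits a continuous equivariant map to $\Gamma/\Gamma_x$ (Bredon, 1972, Theorem II.5.4). In particular, stabilizers of nearby points are conjugate to subgroups of $\Gamma_x$. Maximal tori of $\Gamma$ are conjugate, and each is the identity component of its normalizer. In a finite-dimensional real representation of $\Gamma$, finitely many invariant polynomials separate the orbits.

**A.3 Extension of maps.** A locally compact semialgebraic set $Y$ is triangulable, and hence an absolute neighborhood retract. Let $A$ be closed in a metric space $X$. Then every continuous map $A\to Y$ extends to a neighborhood of $A$. It extends to all of $X$ if it is homotopic to a map that does (Borsuk, 1967).

**A.4 Transfer.** If a finite group $\Gamma$ acts smoothly on a compact manifold $X$, the quotient map identifies $H^*(X/\Gamma;\mathbb Q)$ with the invariant part of $H^*(X;\mathbb Q)$ (Bredon, 1972, Chapter III). All cohomology below is rational.

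## B. Proof of the Upper Bounds in Theorem 4.1 and Theorem 4.3

For $\mu\in\mathcal P_d$, let $\Gamma_\mu\subset O(d)$ be its stabilizer. The *symmetry rank* of $G(\mu)$ is the dimension of a maximal torus of $\Gamma_\mu$. It takes values in $\{0,\dots,\lfloor d/2\rfloor\}$ and is upper semicontinuous on $\mathcal M_d$ by A.2.

### B.1 One branch for each symmetry rank

We need a classical fact, whose proof is included in Appendix D.

**Lemma B.1.** Let $T\subset O(d)$ be a torus with normalizer $N$. There is a closed subgroup $\Lambda\subset N$ such that $N=T\Lambda$ and $T\cap\Lambda$ is finite.

**Lemma B.2.** Let $K\subset\mathcal M_d$ be compact with constant symmetry rank, and let $\varepsilon>0$. For some $n$ there are an open set $V\supset K$ in $\mathcal M_d$ and a continuous map $F:V\to\mathcal N_n\cap\mathcal G_d$ with $\mathrm{GW}_2(G,F(G))<\varepsilon$ on $V$.

*Proof.* **Step 1: reduction to finite stabilizers.** By A.2, the conjugacy class of the maximal torus of the stabilizer is locally constant on $K$. Thus $K$ splits into finitely many disjoint compact pieces, which can be treated separately. We may assume that the class is that of a single torus $T$. Take $N$ and $\Lambda$ from Lemma B.1, and put

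$$X=\{\mu\in\mathcal P_d:\ G(\mu)\in K,\ T\subset\Gamma_\mu\}.$$

This set is compact and $N$-invariant, and it maps onto $K$. For each $\mu\in X$, the torus $T$ is maximal in $\Gamma_\mu$.

Suppose that $\mu$ and $g\mu$ both lie in $X$, where $g\in O(d)$. Then $T$ and $g^{-1}Tg$ are maximal tori of $\Gamma_\mu$, so $g^{-1}Tg=hTh^{-1}$ for some $h\in\Gamma_\mu$. Hence $gh\in N$, and $g\mu=gh\mu\in N\mu=\Lambda\mu$. By compactness, $K\cong X/\Lambda$.

The identity component of $\Lambda\cap\Gamma_\mu$ normalizes the maximal torus $T$ of $\Gamma_\mu$. It therefore lies in $T\cap\Lambda$ and is trivial. So $\Lambda$ acts on $X$ with finite stabilizers.

**Step 2: rounding in a weighted frame.** Choose a finite continuous partition of unity $(\beta_b)$ on the unit ball, indexed by points $b$ of the ball, with $\beta_b$ supported within distance $\varepsilon/3$ of $b$. The map

$$Q\mu=\sum_b\Big(\int\beta_b\,d\mu\Big)\delta_b$$

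is continuous and satisfies $W_2(\mu,Q\mu)\le\varepsilon/3$.

By A.2, finitely many $\Lambda$-invariant open sets $X_\alpha$ cover $X$ and carry equivariant maps $p_\alpha:X_\alpha\to\Lambda/H_\alpha$ with $H_\alpha$ finite. Let $(\varphi_\alpha)$ be a subordinate invariant partition of unity. Define

$$\widetilde F(\mu)=\sum_\alpha\frac{\varphi_\alpha(\mu)}{|H_\alpha|}\sum_{g\in p_\alpha(\mu)}g\,Q(g^{-1}\mu).$$

This map is continuous and $\Lambda$-equivariant, and its values have at most some fixed number $n$ of atoms. Convexity of $W_2^2$ gives $W_2(\mu,\widetilde F(\mu))\le\varepsilon/3$. By (1), $\widetilde F$ descends to a continuous map $F:K\to Z$ with error at most $2\varepsilon/3$, where

$$Z=\{G(\nu):\nu\in\mathcal P_d\text{ has at most }n\text{ atoms}\}.$$

**Step 3: extension.** Among measures with at most $n$ atoms, each is determined by its moments of degree at most $2n$, by polynomial interpolation. These moments lie in a finite-dimensional representation of $O(d)$. Applying separating invariants identifies $Z$ with a polynomial image of a simplex times $n$ balls. So $Z$ is homeomorphic to a compact semialgebraic set. By A.3, $F$ extends to a neighborhood of $K$, which we shrink until the error is below $\varepsilon$. ∎

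### B.2 The upper bound in Theorem 4.1

Let $r=\lfloor d/2\rfloor$. We construct open sets $V_r,\dots,V_0$ in decreasing order, so that $V_s\cup\dots\cup V_r$ contains every network of symmetry rank at least $s$. At step $s$, the networks of symmetry rank at least $s$ that are not yet covered form a compact set, on which the rank equals $s$. Lemma B.2 supplies $V_s$ and a continuous map $F_s$ on it.

Shrink this open cover of $\mathcal M_d$ to a cover by compact sets $K_s\subset V_s$. Assign each graph to the first $K_s$ that contains it, and apply $F_s$. Each $F_s$ is uniformly continuous on $K_s$, so this rule has $r+1$ branches. ∎

### B.3 The upper bound in Theorem 4.3

It remains to treat $d>\varepsilon^{-2}$. Put $s=\lfloor\varepsilon^{-2}\rfloor$. For $G\in\mathcal G_d$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $J(G)$ be the graph with the same nodes and masses and with operator $(U-\lambda_{s+1})_+$. This operator has rank at most $s$ and lies between $0$ and $U$, so $J(G)\in\mathcal G_s$.

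The map $J$ is $(1+\sqrt s)$-Lipschitz. Indeed, compare two graphs using the larger of their two thresholds, and apply A.1. Then lower one threshold to its true value, which moves at most $s$ eigenvalues, each by at most the GW distance.

Since $\sum_i\lambda_i\le1$,

$$\mathrm{GW}_2^2(G,J(G))\le\sum_i\min\{\lambda_i,\lambda_{s+1}\}^2\le\lambda_{s+1}\le\frac1{s+1}<\varepsilon^2 .$$

Compose $J$ with the rule from B.2 on $\mathcal G_s$ of error $\varepsilon-(s+1)^{-1/2}$. The result has error $\varepsilon$ and $\lfloor s/2\rfloor+1=\lfloor\kappa/2\rfloor+1$ branches. ∎

## C. Proof of the Lower Bounds in Theorem 4.1 and Theorem 4.3

We first prove an obstruction for $r$ independent circles. We then give two ways of storing these circles in one network.

### C.1 An obstruction for products of circles

For $z=|z|e^{i\theta}$ and an integer $a\ge1$, write $z^{\langle a\rangle}=|z|e^{ia\theta}$. This map is $a$-Lipschitz on $\mathbb C$. For $w=(w_3,w_4,w_5)\in\mathbb C^3$ with $|w|\le1$, let $\rho_w$ be the probability measure on the unit circle with density

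$$1+\tfrac12\operatorname{Re}\sum_{a=3}^5w_a^{\langle a\rangle}e^{-ia\theta}$$

relative to the uniform measure. Then $\int e^{ia\theta}d\rho_w$ equals $w_a^{\langle a\rangle}/4$ for $a=3,4,5$, and it vanishes for all other $a\ge1$. Put

$$\nu_w=\tfrac12\delta_0+\tfrac12\rho_w,\qquad R_w=G(\nu_w).$$

The measure $\nu_w$ is centered, and the operator of $R_w$ is $\frac14$ times a projection of rank two.

Multiplying $w$ by a unit complex number rotates $\nu_w$. So $R_w$ depends only on the class of $w$ in

$$\mathcal C=\{w\in\mathbb C^3:|w|\le1\}/S^1,$$

which is the cone over $\partial\mathcal C=\mathbb{CP}^2$. We write points of $\mathcal C^r$ as $\mathbf w=(w^1,\dots,w^r)$, and we fix $\eta=10^{-5}$.

**Lemma C.1.** Let closed sets $A_1,\dots,A_r$ cover $\mathcal C^r$, and let $F_j:A_j\to\mathcal N_n$ be continuous. Then $\mathrm{GW}_2(F_j(\mathbf w),R_{w^j})>\eta$ for some $j$ and some $\mathbf w\in A_j$.

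*Proof.* Suppose not. We may assume $n\ge3$.

**Step 1: planar features.** Let $\mathcal O$ be the set of networks within distance $\eta$ of some $R_w$. For $H\in\mathcal O$, two eigenvalues are within $\eta$ of $\frac14$, and the others are within $\eta$ of $0$. Choose an orthonormal basis $u_1,u_2$ of the corresponding top two-dimensional space, and put $z_H=(u_1+iu_2)/2$. This complex function on the nodes is determined up to $O(2)$. For $H=R_w$ it can be taken to be the identity function.

The projection onto this space is $\Pi=f(U)$, where $f$ is $8$-Lipschitz, vanishes below $\frac1{16}$, and equals $1$ above $\frac3{16}$. Two planes with principal angles $\alpha_1,\alpha_2$ have orthonormal bases with

$$\sum_i\|u_i-u_i'\|^2=\sum_i2(1-\cos\alpha_i)\le2\sum_i\sin^2\alpha_i=\|\Pi-\Pi'\|_F^2 .$$

By A.1, on an optimal coupling of $H,H'\in\mathcal O$ we can therefore choose the features so that

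$$\|z_H-z_{H'}\|_{L^2}\le4\,\mathrm{GW}_2(H,H').\tag{2}$$

**Step 2: moments.** Let $O(2)$ act on $\mathbb C^n$ by unit scalars and conjugation, and put $Y_n=(\mathbb C^n\setminus\{0\})/O(2)$. The Gram map $v\mapsto\operatorname{Re}(vv^*)$ identifies $Y_n$ with the set of nonzero real PSD $n\times n$ matrices of rank at most two. In particular, A.3 applies to $Y_n$. With $M=(n+2)!$, define

$$\Phi(H)=\Big(\big(\mathbb E\,z_H^{\langle a\rangle}\big)^{\langle M/a\rangle}\Big)_{a=3}^{n+2},\qquad\Psi(H)=\Big(\big(\mathbb E\,z_H^{\langle a\rangle}\big)^{\langle60/a\rangle}\Big)_{a=3}^{5}.$$

Rotating $z_H$ by $\zeta$ multiplies these vectors by $\zeta^M$ and $\zeta^{60}$, and conjugating $z_H$ conjugates them. By (2), they define Lipschitz maps from $\mathcal O$ to $\mathbb C^n/O(2)$ and $\mathbb C^3/O(2)$. The Lipschitz constant of $\Psi$ is at most $240\sqrt3$.

If $H\in\mathcal O$ has at most $n$ nodes, then $\mathbb E\,z_H^{\langle a\rangle}=\sum_sb_s\zeta_s^a$, with between $1$ and $n$ distinct unit complex numbers $\zeta_s$ and with $b_s>0$. By the Vandermonde determinant, $n$ consecutive such sums cannot all vanish. Thus we have continuous maps

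$$g_j=\Phi\circ F_j:A_j\to Y_n .$$

**Step 3: a nonzero class.** We have $Y_n\cong(0,\infty)\times(\mathbb{CP}^{n-1}/\text{conjugation})$, and conjugation sends the generator $x\in H^2(\mathbb{CP}^{n-1})$ to $-x$. By A.4, some $\omega\in H^4(Y_n)$ pulls back to $x^2$.

On $\partial\mathcal C$ consider the map

$$h(w)=\Phi(R_w)=\tfrac18\big(w_3^{\langle M\rangle},w_4^{\langle M\rangle},w_5^{\langle M\rangle},0,\dots,0\big)\in Y_n .$$

The same formula defines a map $\mathbb{CP}^2\to\mathbb{CP}^{n-1}$ that sends a coordinate line to a coordinate line with degree $M$. Hence $h^*\omega=M^2x^2\ne0$.

**Step 4: agreement on the faces.** Let $\partial_j=\{\mathbf w:|w^j|=1\}$, and define $h_j(\mathbf w)=h(w^j)$ on $\partial_j$. We claim that $g_j$ and $h_j$ are homotopic on $A_j\cap\partial_j$.

At a point of this set, $\Psi(R_{w^j})$ and $\Psi(F_j(\mathbf w))$ have representatives $v,v'$ with

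$$|v|=\tfrac18,\qquad|v-v'|\le240\sqrt3\,\eta<|v|/10 .$$

Their Gram matrices $P,P'$ depend continuously on $\mathbf w$ and satisfy $\|P-P'\|_{\mathrm{op}}\le0.21|v|^2$. The largest eigenvalue of $P$ is at least $|v|^2/2$, and its smallest is $0$. So $P_t=(1-t)P+tP'$ is never a scalar matrix, and $P_t-\lambda_{\min}(P_t)I$ is a homotopy in $Y_3$ between the two $\Psi$-maps.

Wherever $\Psi\ne0$, scaling the last $n-3$ coordinates to zero deforms $\Phi$ within $Y_n$ into $E\circ\Psi$. Here $E:Y_3\to Y_n$ applies $\langle M/60\rangle$ to each coordinate and appends zeros. This proves the claim.

**Step 5: cup products.** By the claim and A.3, $h_j$ extends over $A_j\cup\partial_j$, and then over an open set $V_j$ containing this union. So $h_j^*\omega$ extends to $V_j$. Its coboundary $\gamma_j\in H^5(\mathcal C^r,\partial_j)$ therefore comes from $H^5(\mathcal C^r,V_j)$. The $V_j$ cover $\mathcal C^r$, so the product

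$$\gamma_1\smile\cdots\smile\gamma_r\in H^{5r}\Big(\mathcal C^r,\bigcup_j\partial_j\Big)$$

comes from $H^{5r}(\mathcal C^r,\mathcal C^r)=0$.

On the other hand, $\mathcal C$ is contractible, so the coboundary $\gamma\in H^5(\mathcal C,\partial\mathcal C)$ of $h^*\omega$ is nonzero. The product above is the cross product $\gamma\times\cdots\times\gamma$, which is nonzero by the Künneth theorem. This is a contradiction. ∎

Recall that $\mathcal N_n'$ is the compact set of graphs in $\mathcal N_n$ with entries in $[-1,1]$.

**Lemma C.2.** Let $\mathbf w\mapsto G_{\mathbf w}$ be a continuous map $\mathcal C^r\to\mathcal M_d$. Suppose that for every $n$ there are continuous *decoders* $D_1,\dots,D_r:\mathcal N_n'\to\mathcal N_n$ such that

$$\mathrm{GW}_2(H,G_{\mathbf w})\le\varepsilon\quad\Longrightarrow\quad\mathrm{GW}_2(D_jH,R_{w^j})\le\eta\ \text{ for all }j.$$

Then $q_d(\varepsilon)>r$.

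*Proof.* Suppose that a rule with error $\varepsilon$ has branches $\mathcal B_1,\dots,\mathcal B_r$. After clipping, its values lie in $\mathcal N_n'$. Its restriction to $\mathcal B_j$ extends to a continuous map $\bar F_j$ on the closure $\overline{\mathcal B_j}$, still with error $\varepsilon$. These closures cover $\mathcal M_d$. The sets $A_j=\{\mathbf w:G_{\mathbf w}\in\overline{\mathcal B_j}\}$ and the maps $F_j(\mathbf w)=D_j\bar F_j(G_{\mathbf w})$ contradict Lemma C.1. ∎

### C.2 The lower bound in Theorem 4.1

Let $r=\lfloor d/2\rfloor$, which we may assume positive. Take independent $z_j\sim\nu_{w^j}$, and let $G_{\mathbf w}$ be the network of the random vector $(\sqrt j\,z_j/r)_{j=1}^r$ in the unit ball of $\mathbb C^r$. This defines a continuous map $\mathcal C^r\to\mathcal M_d$.

Its operator is $U=\sum_j(j/r^2)U_j$, where $U_j$ is the pullback of the operator of $R_{w^j}$. The $z_j$ are independent and centered, so the $4U_j$ are mutually orthogonal projections. The function

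$$f_j(t)=\Big(\tfrac14-r^2\Big|t-\frac j{4r^2}\Big|\Big)_+$$

is $r^2$-Lipschitz, vanishes at $0$, and satisfies $f_j(U)=U_j$. Let $D_j$ apply $f_j$ to the operator of a graph, keeping its nodes and masses. By A.1, Lemma C.2 applies whenever $\varepsilon\le\eta/r^2$. ∎

### C.3 The lower bound in Theorem 4.3

The decoders above tolerate only an error of order $r^{-2}$. To tolerate nearly $r^{-1/2}$, we spread each circle over many planes. For $u\in\mathbb R^k$, write $\|u\|_{\mathrm{av}}=\frac1k\sum_l|u_l|$. The following lemma is proved in Appendix D.

**Lemma C.3.** For each $r\ge1$ there are a perfect square $k$ with $4\le k\le Cr\log(2r)$, nonzero vectors $a_1,\dots,a_k\in\{-1,0,1\}^r$, and functions $\mathrm{dec}_1,\dots,\mathrm{dec}_r:\mathbb R^k\to[-1,1]$ that are $4$-Lipschitz for $\|\cdot\|_{\mathrm{av}}$, such that

$$\Big|\mathrm{dec}_j\big((\cos\langle a_l,\phi\rangle)_{l=1}^k\big)-\cos\phi_j\Big|\le\eta/2\qquad\text{for all }\phi\in\mathbb R^r\text{ and all }j.$$

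**The networks.** Let $y_0=(2,2)$. Let $y_1,\dots,y_k$ be the regular $\sqrt k\times\sqrt k$ grid in $[-1,1]\times[-\frac12,\frac12]$, including the corners. These $k+1$ *labels* are at least $k^{-1/2}$ apart. The grid is centered, with second moment matrix $\mathrm{diag}(\tau,\tau/4)$ for some $\tau\in[\frac13,1]$.

A random node $(y,\xi)\in\mathbb R^2\times\mathbb C^k$ is drawn as follows.

- With probability $\frac12$, it is a *data node*: $y=y_0$ and $\xi=k^{-1/2}(e^{i\langle a_l,\theta\rangle})_{l=1}^k$, where the $e^{i\theta_j}\sim\rho_{w^j}$ are independent.
- With probability $\frac1{2k}$ for each $l\ge1$, it is a *probe of type $l$*: $y=y_l$ and $\xi=\zeta e_l$, where $\zeta$ is uniform on the unit circle.

Let $G_{\mathbf w}$ be the network of $(y,\xi)/3$, which lies in the unit ball. Multiplying $w^j$ by a unit scalar rotates the coordinates of $\xi$ on the data nodes, and such rotations preserve the law of the probes. We thus obtain a continuous map $\mathcal C^r\to\mathcal M_{2k+2}$.

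**Reading the labels.** Since $a_l\ne0$ and each $\rho_w$ is centered, $\xi$ is centered conditionally on $y$. Also $\mathbb Ey=(1,1)$. Applying the operator of $G_{\mathbf w}$ to the constant function gives

$$U\mathbf 1=\tfrac19\langle y,(1,1)\rangle,\qquad U^2\mathbf 1=\tfrac1{81}\big\langle y,(4+\tfrac\tau2,\,4+\tfrac\tau8)\big\rangle .$$

The two displayed vectors have determinant of modulus $3\tau/8\ge\frac18$. Hence $y=B\,(U\mathbf 1,U^2\mathbf 1)$ for a $2\times2$ matrix $B$ that is independent of $\mathbf w$ and has norm at most $C$.

**The decoders.** For any network with $|S|\le1$, define the following functions of its nodes:

$$\begin{aligned}
\hat y&=B\,(U\mathbf 1,U^2\mathbf 1),\\
\psi_l(v)&=\big(1-2\sqrt k\,|\hat y(v)-y_l|\big)_+&&(0\le l\le k),\\
\sigma_l(u,v)&=\mathrm{clip}_{[-1,1]}\Big(\sqrt k\,\big(9S(u,v)-\langle y_0,y_l\rangle\big)\Big)&&(1\le l\le k),\\
K_l(u,u')&=4k\,\mathbb E_v\big[\psi_l(v)\,\sigma_l(u,v)\,\sigma_l(u',v)\big]&&(1\le l\le k).
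\end{aligned}$$

The decoder $D_j$ keeps the nodes and masses and replaces the kernel by

$$D_jS(u,u')=\psi_0(u)\,\psi_0(u')\,\mathrm{dec}_j\big(K_1(u,u'),\dots,K_k(u,u')\big).$$

All these operations commute with pulling back to a coupling.

**Accuracy on $G_{\mathbf w}$.** Here $\psi_l$ is the indicator of the label $y_l$. For a data node $u$ with angles $\theta$ and a probe $v$ of type $l$, we have $\sigma_l(u,v)=\operatorname{Re}(e^{i\langle a_l,\theta\rangle}\bar\zeta)$. Averaging over the probes gives

$$K_l(u,u')=\cos\langle a_l,\theta-\theta'\rangle$$

for any two data nodes. Put $z=e^{i\theta_j}$ on data nodes and $z=0$ on probes, so that $z$ has law $\nu_{w^j}$. By Lemma C.3, $D_jS$ is uniformly within $\eta/2$ of the kernel $\operatorname{Re}(z\bar z')$. Therefore

$$\mathrm{GW}_2(D_jG_{\mathbf w},R_{w^j})\le\eta/2.\tag{3}$$

**Stability.** Let $S,S'$ be kernels bounded by $1$ on a common probability space, and put $t=\|S-S'\|_{L^2}$. Both operators have norm at most $1$, so $\|\hat y-\hat y'\|_{L^2}\le Ct$. At each node at most one $\psi_l$ is nonzero. Hence

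$$\sum_l\psi_l\le1,\qquad\mathbb E\sum_l|\psi_l-\psi_l'|\le4\sqrt k\,\mathbb E|\hat y-\hat y'|\le C\sqrt k\,t .$$

Moreover, $|\sigma_l|\le1$ and $|\sigma_l-\sigma_l'|\le9\sqrt k\,|S-S'|$. Changing the three factors in $K_l$ one at a time gives

$$\mathbb E\|K-K'\|_{\mathrm{av}}\le4\Big(\mathbb E\sum_l|\psi_l-\psi_l'|+18\sqrt k\,t\Big)\le C\sqrt k\,t .$$

It follows that $\|D_jS-D_jS'\|_{L^1}\le C\sqrt k\,t$. The decoded kernels are bounded by $1$, so passing to an optimal coupling yields

$$\mathrm{GW}_2^2(D_jH,D_jH')\le C\sqrt k\;\mathrm{GW}_2(H,H').\tag{4}$$

**Conclusion.** By (3) and (4), Lemma C.2 applies when $\varepsilon\le c/\sqrt k$. Since $q_d$ is nondecreasing in $d$, we obtain $q_d(\varepsilon)\ge r+1$ whenever $d\ge2k+2$ and $\varepsilon\le c/\sqrt k$. Both conditions hold if $\kappa\ge Cr\log(2r)$. Take $r=\lfloor c\kappa/\log(2\kappa)\rfloor$ with $c$ small enough. If this number is zero, the claimed bound is trivial. ∎

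## D. Proof of Some Technical Results

### D.1 Proof of Lemma B.1

Decompose $\mathbb C^d$ into the weight spaces $V_1,\dots,V_p$ of $T$. The group $N$ permutes these spaces, and hence also their top exterior powers. Choosing a unit vector in each of these lines gives a continuous homomorphism

$$\iota:N\to(S^1)^p\rtimes\mathfrak S_p .$$

The restriction of $\iota$ to $T$ records a positive power of each weight. Since $T$ acts faithfully, this restriction has finite kernel. Its image is a subtorus $A\subset(S^1)^p$. As $T$ is normal in $N$, the subtorus $A$ is invariant under the group $\mathfrak H$ of permutations induced by $N$.

The Lie algebra of $A$ is a rational subspace of $\mathbb R^p$. Its orthogonal complement is rational and $\mathfrak H$-invariant. It thus defines an $\mathfrak H$-invariant subtorus $A'$ with $AA'=(S^1)^p$ and $A\cap A'$ finite.

Put $\Lambda=\iota^{-1}(A'\rtimes\mathfrak H)$. Then $T\cap\Lambda$ is finite. Because $AA'=(S^1)^p$, every element of $N$ can be moved into $\Lambda$ by left multiplication with an element of $T$. ∎

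### D.2 Proof of Lemma C.3

Let $a$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $\phi,\phi'\in\mathbb R^r$, put $\Delta(a)=\cos\langle a,\phi\rangle-\cos\langle a,\phi'\rangle$. Fix $j$, and let $b$ be $a$ with its $j$-th coordinate set to zero. The addition formula for the cosine gives

$$2\cos\langle b,\phi\rangle\,(\cos\phi_j-\cos\phi_j')=\Delta(b+e_j)+\Delta(b-e_j)-2\Delta(b)\cos\phi_j' .$$

We also have

$$2\,\mathbb E|\cos\langle b,\phi\rangle|\ge2\,\mathbb E\cos^2\langle b,\phi\rangle=1+\prod_{i\ne j}\cos^2\phi_i\ge1 .$$

Taking absolute values and expectations in the first identity therefore yields

$$|\cos\phi_j-\cos\phi_j'|\le4\,\mathbb E|\Delta(a)|.\tag{5}$$

Draw independent copies $a_1,\dots,a_k$ of $a$. For a fixed pair $(\phi,\phi')$, Hoeffding's inequality shows that the empirical mean of $|\Delta|$ falls below its expectation by more than $\eta/16$ with probability at most $\exp(-k\eta^2/512)$.

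As a function of $(\phi,\phi')$, the quantity $|\Delta(a)|$ is periodic and $2r$-Lipschitz in the supremum norm. Take a net of mesh $\eta/(64r)$ in the $2r$-dimensional torus, with at most $(Cr/\eta)^{2r}$ points. By a union bound, for a suitable perfect square $k\le Cr\log(2r)$ there is a sample whose empirical mean is at least $\mathbb E|\Delta(a)|-\eta/8$ for all pairs. Replace any zero vector in the sample by $e_1$. This cannot decrease the empirical mean, since $\Delta(0)=0$.

Write $\mathrm{enc}(\phi)=(\cos\langle a_l,\phi\rangle)_{l=1}^k$. By (5),

$$|\cos\phi_j-\cos\phi_j'|\le4\|\mathrm{enc}(\phi)-\mathrm{enc}(\phi')\|_{\mathrm{av}}+\eta/2 .$$

The function

$$u\mapsto\min_{\phi'}\big\{\cos\phi_j'+4\|u-\mathrm{enc}(\phi')\|_{\mathrm{av}}\big\}$$

is $4$-Lipschitz, and its value at $\mathrm{enc}(\phi)$ lies in $[\cos\phi_j-\eta/2,\ \cos\phi_j]$. Clipping it to $[-1,1]$ gives $\mathrm{dec}_j$. ∎
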